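\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{objective}{Objective}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sf}{\mathfrak{S}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\Fro}{\mathrm{Fro}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}

\title{Compressive Recovery of Precision Matrices\\ Beyond Exact Sparsity: Sharp Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vayer, Lasalle, Gribonval and Gon\c{c}alves showed that a $d\times d$ precision matrix with $k$ edges and spectrum in $[a,b]$ can be recovered from $O((d+k)\log d)$ random rank-one measurements of its inverse. We determine what can be recovered when weak edges are allowed between all pairs of variables. For $0<\gamma<2$ outside a discrete set, the smallest entrywise error attainable with any randomized linear sketch of size $d^\gamma$ converges to
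\[
\frac{b-a}{2}\left(\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}\right)^{2\lfloor 1/(2-\gamma)\rfloor}.
\]
For independent rank-one measurements the exponent is exactly halved. We locate every jump of both staircases up to a constant factor in the sketch size. The lower bounds already hold for graphs with two strong edges. We also show that approaching the best $d$-edge approximation within a factor $1+\varepsilon$ takes $d^{2-\Theta(1/\log(1/\varepsilon))}$ measurements, whereas a constant factor takes $O(d\log d)$. The main tool is a Gaussian form of information percolation that applies to arbitrary linear measurements.
\end{abstract}

\section{Introduction}

Consider centered observations $x_1,\dots,x_n\in\R^d$ with covariance $\Sigma$. In a Gaussian model, the off-diagonal entries of the precision matrix $\Theta=\Sigma^{-1}$ are the edge weights of the conditional dependence graph. Estimators of $\Theta$ usually start from $\widehat\Sigma=\frac1n\sum_i x_ix_i^\top$, which occupies order $d^2$ memory. Vayer, Lasalle, Gribonval and Gon\c{c}alves \cite{VLGG} keep only a \emph{sketch} $\A(\widehat\Sigma)\in\R^m$ where, up to normalization,
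\begin{equation}\label{eq:iid}
\A(M)=(\av_j^\top M\av_j)_{j\le m},\qquad \av_j \text{ i.i.d., isotropic Gaussian or uniform on the sphere.}
\end{equation}
They prove a restricted isometry property (RIP) for $m\gtrsim(d+2k)\log d$ on the covariance matrices whose inverse has at most $k$ edges and spectrum in $[a,b]$. This gives a stable decoder.

\subsection{Sketching graphs that are not exactly sparse}

A network may consist of a few strong edges on top of very many weak ones. The guarantee of \cite{VLGG} covers this through a modeling error, which accumulates over all entries. Weights of order $d^{-1/2}$ on every pair already produce a Frobenius error of order $\sqrt d$, and the guarantee then says nothing about any particular edge.

\begin{objective}
Find how far the sparsity assumption can be relaxed. How strong must an edge be for a sketch of size $m$ to detect it among weak ones, and how closely can a decoder approach the best sparse approximation of $\Theta$?
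\end{objective}

If $\Theta$ itself were measured, both tasks could be solved to any fixed accuracy with $O(d\log d)$ measurements \cite{CCF,PrW}. We show that measuring its inverse changes the answers by powers of $d$.

\subsection{Contributions}
\begin{enumerate}
\item We find the optimal sketch size for entrywise recovery, up to a constant factor, at every accuracy outside a discrete set. The sizes are $d^{2-1/q}$, $q=1,2,\dots$, and the accuracies at which they change are explicit. We do the same for the operator \eqref{eq:iid}, which is suboptimal by a power of $d$.
\item We prove that the instance optimality constant for $\Theta$ cannot be brought close to $1$ without a nearly quadratic sketch, and we find the order of the gap in the exponent.
\item We introduce a lower bound method for arbitrary linear sketches. It hides an edge behind a chain of random directions and bounds how much information crosses each link.
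\end{enumerate}

\subsection{Organization}
Section~\ref{sec:results} states the results. Section~\ref{sec:upper} describes sketches and decoders that attain the bounds. Section~\ref{sec:lower} constructs the hard instances. Longer proofs are in Appendix~\ref{sec:proofs}.

\subsection{Notations and definitions}
$S_d$ is the space of real symmetric $d\times d$ matrices with the trace inner product. We write $\|\cdot\|$, $\|\cdot\|_\Fro$ and $\|\cdot\|_{\max}$ for the spectral, Frobenius and entrywise maximum norms, and $|\cdot|$ for the Euclidean norm. An \emph{edge} of $M\in S_d$ is a pair $i<j$ with $M_{ij}\ne0$. Total variation distance is $\TV$. The numbers $0<a<b$ are fixed and $d\to\infty$. Positive constants $c,C$, and those hidden in $\asymp$ and $O(\cdot)$, may depend on fixed parameters but never on $d$ or $m$.

\section{Limits of recovery guarantees}\label{sec:results}

We work on the set
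\[
\Sf_{a,b}=\{\Sigma\in S_d:\ \Sigma\succ0,\ \operatorname{spec}(\Sigma^{-1})\subseteq[a,b]\}.
\]
The model set $\Sf_{k,a,b}$ of \cite{VLGG} is the subset where $\Sigma^{-1}$ has at most $k$ edges.

\begin{definition}
A \emph{scheme of size $m$} is a random linear map $\A:S_d\to\R^m$, drawn independently of $\Sigma$, together with a measurable decoder that computes a matrix $\widehat\Theta$ from $\A(\Sigma)$ and the random choices of the scheme. It has \emph{accuracy $\varepsilon$} if
\[
\mathbb P\big(|\widehat\Theta_{ij}-\Theta_{ij}|>\varepsilon\big)\le1/4\qquad\text{for all }\Sigma\in\Sf_{a,b}\text{ and all }i,j.
\]
The smallest size of such a scheme is $m_{\rm lin}(\varepsilon)$. We write $m_{\rm iid}(\varepsilon)$ when $\A$ must have the form \eqref{eq:iid}, and $m_{\rm det}(\varepsilon)$ when the scheme must be deterministic.
\end{definition}

A guarantee that holds for all $\Sigma$ at once, as those derived from a RIP do, yields a deterministic scheme.

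\subsection{A recipe from polynomial approximation}

By a classical formula of Chebyshev (see \cite[Section 2]{DMS}),
\begin{equation}\label{eq:cheb}
E_p=E_p(a,b):=\min_{\deg P\le p}\ \max_{x\in[1/b,1/a]}\Big|\frac1x-P(x)\Big|
=\frac{b-a}{2}\left(\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}\right)^{p}.
\end{equation}
The optimal polynomial satisfies $\|P(\Sigma)-\Theta\|_{\max}\le E_p$ on $\Sf_{a,b}$. One way to estimate $\Theta$ is therefore to estimate the entries of $P(\Sigma)$. Our first theorem identifies the degree that a sketch of a given size can afford, and shows that no other decoder does better.

\subsection{Main theoretical results}

\begin{theorem}\label{thm:main}
Fix an integer $q\ge1$ and $\varepsilon>0$.
\begin{enumerate}
\item[(i)] If $E_{2q}<\varepsilon<E_{2q-2}$, then $m_{\rm lin}(\varepsilon)\asymp d^{2-1/q}$.
\item[(ii)] If $E_{q}<\varepsilon<E_{q-1}$, then $m_{\rm iid}(\varepsilon)\asymp d^{2-1/q}$.
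\item[(iii)] If $\varepsilon<E_0$, then $m_{\rm det}(\varepsilon)\asymp d^2$.
\end{enumerate}
The upper bounds in (i) and (ii) use rank-one measurements and polynomial-time decoders.
\end{theorem}

The upper bounds are proved in Section~\ref{sec:upper} and the lower bounds in Appendix~\ref{app:main}. Accuracy $E_0$ needs no data, since $\widehat\Theta=\frac{a+b}2I$ attains it. The entrywise median of $O(\log d)$ independent copies of a scheme is accurate on all entries simultaneously. Theorem~\ref{thm:main} therefore gives the following formula.

\begin{corollary}
Let $0<\gamma<2$ with $1/(2-\gamma)\notin\mathbb N$, and let $q=\lfloor1/(2-\gamma)\rfloor$. The best bound on $\|\widehat\Theta-\Theta\|_{\max}$ that a scheme of size $\lfloor d^\gamma\rfloor$ can guarantee with probability $3/4$, for each $\Sigma\in\Sf_{a,b}$, converges to $E_{2q}$. For the operator \eqref{eq:iid} it converges to $E_q$, and for deterministic schemes to $E_0$.
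\end{corollary}

For example, when $[a,b]=[1,9]$ the limiting errors are as follows.
\begin{center}
\begin{tabular}{l|cccc}
 & $\gamma<1$ & $1<\gamma<\frac32$ & $\frac32<\gamma<\frac53$ & $\frac53<\gamma<\frac74$\\[2pt]\hline
best linear sketch & $4$ & $1$ & $1/4$ & $1/16$\\
operator \eqref{eq:iid} & $4$ & $2$ & $1$ & $1/2$\\
deterministic & $4$ & $4$ & $4$ & $4$
\end{tabular}
\end{center}
In general, vanishing error requires $m=d^{2-o(1)}$. The obstruction is already present in graphs that are entrywise very close to sparse.

\begin{corollary}\label{cor:graphs}
Fix $q\ge1$ and $0<\xi<\theta_0<E_{2q-2}$. There are random distinct indices $\iota=(i,i',j,j')$ and random matrices $\Sigma_1,\Sigma_2$ such that, with probability $1-o(1)$, both lie in $\Sf_{a,b}$ and, in absolute value:
\begin{itemize}
\item the edges $ij,i'j'$ of $\Sigma_1^{-1}$ and the edges $ij',i'j$ of $\Sigma_2^{-1}$ have weight at least $\theta_0$;
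\item in each graph, the other pairs within $\iota$ have weight at most $\xi$, and all remaining pairs have weight $O(\sqrt{\log d/d})$.
\end{itemize}
Yet the laws of $(\iota,\A(\Sigma_1))$ and $(\iota,\A(\Sigma_2))$ are at total variation distance $o(1)$ for every linear map $\A$ of size $o(d^{2-1/q})$.
\end{corollary}

We now turn to the Frobenius loss used in \cite{VLGG}, with $k=d$ edges. Let
\[
\tau(\Theta)=\min\{\|\Theta-\Theta'\|_\Fro:\ \Theta'^{-1}\in\Sf_{d,a,b}\}.
\]
Call a scheme \emph{$\omega$-instance optimal} if it outputs a symmetric matrix with at most $d$ edges and, for each $\Sigma\in\Sf_{a,b}$, with probability at least $3/4$,
\begin{equation}\label{eq:io}
\|\widehat\Theta-\Theta\|_\Fro\le\omega\,\tau(\Theta)+1/d .
\end{equation}

\begin{theorem}\label{thm:io}
(i) The operator \eqref{eq:iid} with $m=O(d\log d)$ admits a $2(b/a)^2$-instance optimal decoder.

(ii) There are $c,C,\varepsilon_0>0$, depending only on $a,b$, such that for every $0<\varepsilon<\varepsilon_0$ and all $d\ge d_0(\varepsilon,a,b)$, the smallest size $m$ of a $(1+\varepsilon)$-instance optimal scheme satisfies
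\[
d^{\,2-C/\log(1/\varepsilon)}\le m\le d^{\,2-c/\log(1/\varepsilon)}.
\]
The upper bound is attained by \eqref{eq:iid} with a polynomial-time decoder.
\end{theorem}

The proof is in Appendix~\ref{app:io}. Part (i) is a routine variant of the result of \cite{VLGG}, included for comparison with (ii).

\subsection{Connection to prior works}

The closest results concern spectral sums. Li, Nguyen and Woodruff \cite{LNW} and Li and Woodruff \cite{LW} showed that the Schatten norm of order $2q$ has sketching complexity $d^{2-2/q}$. Yang \cite{Yang} recently proved nearly quadratic lower bounds for all non-even Schatten norms, using moment matching and Gaussian smoothing. The principle that a small sketch sees only low-degree polynomials is thus present in that work. Those results concern traces, for which degree $2q$ is cheaper than the $d^{2-1/q}$ found here for entries. Polynomial approximation of $1/x$ also governs the number of adaptive matrix--vector products needed to solve a linear system \cite{DEM}, which is a different model. We know of no earlier sharp bound for sketching the entries of an inverse.

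Our upper bounds adapt known estimators. Products of independent sketches were used for traces by Braverman et al.\ \cite{BCK}, and the case $q=1$ is approximate matrix multiplication \cite{Pagh}. Theorem~\ref{thm:main}(iii) follows the null space argument of Cohen, Dahmen and DeVore \cite{CDD}.

The main new ingredient is Proposition~\ref{prop:tv}. It is inspired by the information-percolation bounds of Polyanskiy and Wu \cite{PoW} and of Abbe and Boix-Adser\`a \cite{AB}. In those bounds the observations are attached to the edges of a graph or hypergraph. A general linear measurement involves every variable, so we replace the exploration of a percolation cluster by successive Gaussian conditionings.

\subsection{Limitations}

The lower bounds concern non-adaptive linear sketches of $\Sigma$, that is, quadratic features of the data. They are proved for the noiseless sketch $\A(\Sigma)$. They therefore constrain every guarantee that, as in \cite{VLGG}, treats $\A(\widehat\Sigma-\Sigma)$ as an arbitrary small perturbation. They do not address decoders that exploit the distribution of the sampling noise at a given $n$. We also leave open the exact order of the sketch size at the jumps of the staircases.

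\section{Sketches and decoders attaining the bounds}\label{sec:upper}

Say that a random $d\times d$ matrix $X$ is a \emph{$\nu$-estimate} of $B$ if $\E X=B$ and $\E(u^\top(X-B)v)^2\le\nu|u|^2|v|^2$ for all $u,v$. Averaging $r$ independent copies divides $\nu$ by $r$.

\begin{lemma}\label{lem:product}
Let $X_1,\dots,X_q$ be independent $\nu$-estimates of matrices $B_1,\dots,B_q$ with $\|B_\ell\|\le\beta$. Then $X_1\cdots X_q$ is a $q\nu(\beta^2+d\nu)^{q-1}$-estimate of $B_1\cdots B_q$.
\end{lemma}
\begin{proof}
Let $B+Z$ and $B'+Z'$ be independent $\nu$- and $\nu'$-estimates of $B$ and $B'$, and let $u,v$ be unit vectors. The three terms of $u^\top(ZB'+BZ'+ZZ')v$ are centered and uncorrelated. Moreover $\E(u^\top ZZ'v)^2\le\nu\,\E|Z'v|^2\le d\nu\nu'$. So the product is a $(\nu\|B'\|^2+\nu'\|B\|^2+d\nu\nu')$-estimate. By induction, $q$ factors give the parameter $((\beta^2+d\nu)^q-\beta^{2q})/d$, which is at most the stated one.
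\end{proof}

Below we use $\E(u^\top g)^2(v^\top g)^2\le3|u|^2|v|^2$ for $g\sim\mathcal N(0,I_d)$.

\subsection{An optimal sketch: two degrees per factor}

For independent standard Gaussian vectors $g_1,\dots,g_r$, record the vectors $\Sigma g_s$. Each takes $2d$ rank-one measurements, because
$4e_i^\top\Sigma g=(e_i+g)^\top\Sigma(e_i+g)-(e_i-g)^\top\Sigma(e_i-g)$.
For a fixed polynomial $\pi(x)=\alpha_2x^2+\alpha_1x+\alpha_0$, the matrix
\begin{equation}\label{eq:quad}
\alpha_0I+\frac1r\sum_{s=1}^r(\alpha_2\Sigma g_s+\alpha_1g_s)(\Sigma g_s)^\top
\end{equation}
is a $(C/r)$-estimate of $\pi(\Sigma)$.

Write the optimal polynomial $P$ of degree at most $2q$ in \eqref{eq:cheb} as a product of $q$ real polynomials of degree at most two. Estimate each factor by \eqref{eq:quad} with its own vectors, and output the product. Take $r=\lceil C'd^{1-1/q}\rceil$, which is at most $d$ for large $d$. By Lemma~\ref{lem:product}, each entry of $P(\Sigma)$ is estimated without bias and with variance at most $Cd^{q-1}/r^q\le C/C'^q$. For $C'$ large, Chebyshev's inequality gives any accuracy $\varepsilon>E_{2q}$. The size is $2qdr$, which proves the upper bound in Theorem~\ref{thm:main}(i).

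Storing this operator takes $O(m)$ memory. Adding one sample or decoding one entry takes $O(m)$ operations.

\subsection{Independent rank-one measurements: one degree per factor}

In \eqref{eq:iid} we may assume that the vectors are standard Gaussian, since the decoder can give spherical vectors independent random lengths. Two such vectors $g,g'$ define independent standard Gaussian vectors $u=(g+g')/\sqrt2$ and $w=(g-g')/\sqrt2$. The sketch provides $u^\top\Sigma w=\frac12(g^\top\Sigma g-g'^\top\Sigma g')$. For any matrix $\Sigma'$ known to the decoder, $r$ independent pairs give
\begin{equation}\label{eq:lin}
\Sigma'+\frac1r\sum_{s=1}^r\big(u_s^\top(\Sigma-\Sigma')w_s\big)u_sw_s^\top .
\end{equation}
Applying the fourth moment bound to $u_s$ and then to $w_s$ shows that this is a $\nu$-estimate of $\Sigma$ with $\nu=9\|\Sigma-\Sigma'\|_\Fro^2/r$.

Take $\Sigma'=0$ and $r=\lceil C'd^{2-1/q}\rceil\le d^2$, so that $\nu\le Cd/r$. By Lemma~\ref{lem:product}, products of independent copies estimate the entries of $\Sigma,\dots,\Sigma^q$ with variance at most $C(d/r)(d^2/r)^{q-1}\le C/C'^q$. Combining them with the coefficients of the optimal polynomial of degree $q$ proves the upper bound in Theorem~\ref{thm:main}(ii).

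\begin{remark}[Finite samples]
Applied to $\A(\widehat\Sigma)$ with $\|\widehat\Sigma\|\le2/a$, both decoders estimate $P(\widehat\Sigma)$, which is within $C\|\widehat\Sigma-\Sigma\|$ of $P(\Sigma)$. The upper bounds thus also hold for sketches of $n\ge Cd$ Gaussian samples.
\end{remark}

\section{Hidden chains and information bounds}\label{sec:lower}

\subsection{Constructing the hard instances}

The first lemma is the extremal case of the decay bound for inverses of band matrices \cite{DMS}. Its proof uses the classical weights of a persymmetric Jacobi matrix \cite{dBG}.

\begin{lemma}\label{lem:jacobi}
For $0<a'<b'$ and $L\ge1$, there is a symmetric tridiagonal matrix $J$, indexed by $0,\dots,L$, with spectrum in $[1/b',1/a']$ and $(J^{-1})_{0L}=E_{L-1}(a',b')$.
\end{lemma}
\begin{proof}
Let $P$ be the optimal polynomial of degree at most $L-1$. By the alternation theorem, $1/x-P(x)$ takes the values $\pm E_{L-1}(a',b')$, with alternating signs, at some points $x_0<\dots<x_L$ of the interval. Define probability weights $w_s\propto\prod_{t\ne s}|x_s-x_t|^{-1}$. Let $p_0=1,p_1,\dots,p_L$ be the orthonormal polynomials of $\sum_sw_s\delta_{x_s}$. The matrix $J$ of multiplication by $x$ in this basis is tridiagonal, with eigenvalues $x_s$.

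Divided differences of order $L$ vanish on polynomials $Q$ of degree less than $L$, so $\sum_s(-1)^sw_sQ(x_s)=0$ for those $Q$. Hence $p_L(x_s)=\pm(-1)^s$, and
\[
(J^{-1})_{0L}=\sum_sw_sp_L(x_s)\big(1/x_s-P(x_s)\big)=\pm E_{L-1}(a',b').
\]
Choose the sign of $p_L$ to make this positive.
\end{proof}

Fix $a<a'<b'<b$ and $L$. With $J$ from the lemma, set
\[
\theta=E_{L-1}(a',b'),\qquad N=2L+2,\qquad K=(J-I/b')\otimes I_2\in S_N .
\]
A \emph{chain} with distinct \emph{endpoints} $\iota=(i,i',j,j')$ and \emph{twist} $T$, an orthogonal $2\times2$ matrix, is the $d\times N$ matrix
\[
V=(V_0\,|\,V_1\,|\cdots|\,V_L),\qquad V_0=(e_i\,|\,e_{i'}),\quad V_L=(e_j\,|\,e_{j'})\,T .
\]
The blocks $V_\ell\in\R^{d\times2}$ are its \emph{layers}. The \emph{hidden} layers $V_1,\dots,V_{L-1}$ have independent $\mathcal N(0,1/d)$ entries.

Take $H$ chains $V^{(1)},\dots,V^{(H)}$ with twists $T_1,\dots,T_H$ and independent hidden layers. Their $4H$ endpoints are drawn uniformly without replacement and form a set $S$. Let $W$ be an independent standard Gaussian vector of $S_d$, that is, $W=(G+G^\top)/2$ with $G_{xy}$ i.i.d.\ $\mathcal N(0,1)$. For $\eta>0$, our instance is
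\begin{equation}\label{eq:inst}
\Sigma=\frac1{b'}I+\sum_{h=1}^HV^{(h)}K\,V^{(h)\top}+\frac{\eta}{\sqrt d}\,W .
\end{equation}

\begin{proposition}\label{prop:structure}
There are $0<\eta_0\le1/16$ and $C_1$, depending only on $a,a',b',b$, with the following property. Fix $0<\eta\le\eta_0$ and suppose $HN\le\eta^2d$. With probability $1-o(1)$, uniformly in $H$ and the twists:
\begin{enumerate}
\item[(a)] $\Sigma\in\Sf_{a,b}$;
\item[(b)] $\Theta_{SS}$ is within $C_1\eta$, in spectral norm, of the block diagonal matrix whose block on the endpoints of chain $h$ is
\[
\begin{pmatrix}(J^{-1})_{00}\,I_2&\theta\,T_h^\top\\ \theta\,T_h&(J^{-1})_{LL}\,I_2\end{pmatrix};
\]
\item[(c)] $|\Theta_{xy}|\le C_1\sqrt{\log d/d}$ whenever $x\ne y$ and $y\notin S$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:structure}. Thus the twists determine the strong edges of the graph. We now show that a small sketch does not reveal them.

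\subsection{How much information crosses a chain}

Let $\A$ be a fixed linear map of size $m$. Replacing it by an equivalent map, we may write $\A(M)=(\langle A_s,M\rangle)_s$ with at most $m$ orthonormal matrices $A_s\in S_d$. Define
\[
D=\sum_sA_s^2\succeq0,\qquad\text{so that }\tr D\le m .
\]

\begin{proposition}\label{prop:tv}
Let $d\ge8$ and $M_\star\in S_d$. Let $V$ be a chain with twist $T$ whose endpoints $\iota$ are drawn uniformly without replacement from a fixed set of at least $d/2$ indices. Let $\mathbb P_T$ be the law of
\[
\big(\iota,\ \A(M_\star+VKV^\top+\eta W/\sqrt d)\big).
\]
There is $C=C(L,K,\eta)$ such that, for all twists $T,T'$,
\begin{align}
\TV(\mathbb P_T,\mathbb P_{T'})^2&\le Cd\,(m/d^2)^{q}&&\text{if }L=2q-1,\label{eq:tv1}\\
\TV(\mathbb P_T,\mathbb P_{T'})^2&\le Cd\,(\|D\|/d)^{L}&&\text{for every }L.\label{eq:tv2}
\end{align}
\end{proposition}

\noindent\emph{Intuition of the proof.} Multiplying all layers on the right by the same orthogonal matrix leaves $VKV^\top$ unchanged. The twist can therefore be learned only by carrying an orientation from one end of the chain to the other. Starting at $V_0$, we reveal noisy linear information on one more layer in each round. Two consecutive rounds shrink the newly learned part by a factor $m/d^2$ in squared norm. What remains unlearned is invariant under the symmetry. The full proof is in Appendix~\ref{app:tv}.

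\medskip
For independent rank-one measurements, every single round loses this factor. This follows from \eqref{eq:tv2} and the next lemma, proved in Appendix~\ref{app:iid}.

\begin{lemma}\label{lem:iid}
Fix $q\ge2$ and let $d\le m\le d^{2-1/q}$. For the operator \eqref{eq:iid}, $\|D\|\le Cm/d$ with probability $1-o(1)$.
\end{lemma}

\section{Conclusion \& perspectives}

The nearly linear sketch size of \cite{VLGG} is compatible with constant-factor approximation of a dense precision matrix. It does not allow arbitrarily accurate recovery of individual edges, nor an approximation factor arbitrarily close to one. For entrywise recovery, the loss is exactly a polynomial approximation error. Passing from independent rank-one measurements to matrix--vector products doubles the available degree, and no linear sketch goes further.

Two questions remain. The first is whether non-quadratic features can beat these thresholds with polynomially many samples. The second is how the degree grows when several adaptive passes over the data are allowed.

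\appendix
\section{Proofs}\label{sec:proofs}

We use the following fact \cite[Corollary 5.35]{Ver}. With probability at least $1-2e^{-t^2/2}$, all singular values of an $n_1\times n_2$ standard Gaussian matrix, $n_1\ge n_2$, are within $\sqrt{n_2}+t$ of $\sqrt{n_1}$.

\subsection{Proof of Proposition~\ref{prop:structure}}\label{app:structure}

Condition on the endpoints and let $\mathbf V=(V^{(1)}|\cdots|V^{(H)})$. Up to the order of its columns, $\mathbf V=(F\,|\,X)$, where $F$ collects the end layers and has orthonormal columns, and $X$ collects the hidden layers. The fact above with $t=\eta\sqrt d$ gives, with probability $1-o(1)$,
\[
\|X^\top X-I\|\le5\eta,\qquad\|F^\top X\|\le3\eta,\qquad\|W\|\le3\sqrt d .
\]
Then $\|\mathbf V^\top\mathbf V-I\|\le8\eta$. The matrix $Q=\mathbf V(\mathbf V^\top\mathbf V)^{-1/2}$ has orthonormal columns and $\|Q-\mathbf V\|\le8\eta$.

Set $\Sigma_0=I/b'+Q(I_H\otimes K)Q^\top$. Its spectrum lies in $[1/b',1/a']$, and
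\[
Q^\top\Sigma_0^{-1}Q=I_H\otimes J^{-1}\otimes I_2 .
\]
Since $\|K\|\le1/a$, we have $\|\Sigma-\Sigma_0\|\le C\eta$ with $C$ depending only on $a$. This proves (a) for small $\eta_0$. It also gives $\|\Theta-\Sigma_0^{-1}\|\le Cb^2\eta$, hence
$\|\mathbf V^\top\Theta\mathbf V-I_H\otimes J^{-1}\otimes I_2\|\le C_1\eta$.
Restricting to the end layers and undoing the twists gives (b).

For (c), the law of $\Sigma$ is invariant under conjugation by orthogonal matrices that fix $e_s$ for all $s\in S$. These conjugations preserve the event (a). Fix $x$ and use those that also fix $e_x$. The vector $(\Theta_{xy})_{y\notin S\cup\{x\}}$, set to zero when (a) fails, is then rotation invariant. It has norm at most $b$ and dimension at least $d/2$. A coordinate of a uniform unit vector in $\R^{n_1}$ exceeds $t$ in absolute value with probability at most $2e^{-n_1t^2/2}$. A union bound over $x,y$ proves (c). \qed

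\subsection{Proof of Proposition~\ref{prop:tv}}\label{app:tv}

For $u\in\R^d$, let $B(u)$ be the matrix with rows $u^\top A_s$. Then $B(u)v=\frac12\A(uv^\top+vu^\top)$. Since $|\A(M)|\le\|M\|_\Fro$,
\begin{equation}\label{eq:B}
\|B(u)\|\le|u|,\qquad\|B(u)\|_\Fro^2=u^\top Du .
\end{equation}
In this proof, subscripts $x,y$ index the $N$ columns of a $d\times N$ matrix. Put
\[
\lambda=1+8L\|K\|_\Fro^2/\eta^2,\qquad\sigma^2=1/(\lambda d).
\]

\paragraph{Step 1: exploring the chain.}
We construct $\sigma$-fields $\F_0\subseteq\dots\subseteq\F_{L-1}$ and decompositions
\[
V=M^0+\dots+M^t+U^t,\qquad0\le t\le L-1,
\]
with two properties.
\begin{enumerate}
\item[(P1)] $M^t$ is $\F_t$-measurable and vanishes on the layers beyond $t$. Layer $0$ of $U^t$ is zero, and layer $L$ of $U^t$ is $V_L$.
\item[(P2)] Given $\F_t$, the columns of $U^t$ in the hidden layers are independent centered Gaussian vectors with covariances $\preceq I/d$. The two columns of each layer have the same covariance.
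\end{enumerate}
Start with $\F_0$ generated by $(i,i')$ and $M^0=(V_0\,|\,0\,|\cdots|\,0)$.

Given $M^t$, let $B_t$ be obtained by stacking the $N$ matrices $B(M^t_x)$ vertically. Define
\[
\phi_t=\|M^t\|_\Fro^2,\qquad\psi_t=\tr(M^{t\top}DM^t).
\]
By \eqref{eq:B}, $\|B_t\|^2\le\phi_t$ and $\|B_t\|_\Fro^2=\psi_t$.

For $t\le L-2$, obtain $\F_{t+1}$ from $\F_t$ by revealing
\begin{equation}\label{eq:reveal}
Y^t_{xy}=B(M^t_x)\,U^t_y+\sigma Z^t_{xy}
\end{equation}
for every $x$ and every $y$ in the layers $1,\dots,t+1$. Here the $Z^t_{xy}$ are standard Gaussian vectors, independent of each other and of $(\iota,V)$. For these $y$, set $M^{t+1}_y=\E[U^t_y\mid\F_{t+1}]$. Set the other columns of $M^{t+1}$ to zero, and let $U^{t+1}=U^t-M^{t+1}$.

Given $\F_t$, each of these columns is observed separately, through the same known matrix $B_t$ and with independent Gaussian noise. Let $C_y$ be its covariance given $\F_t$, and put
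\[
\Gamma_y=C_yB_t^\top(B_tC_yB_t^\top+\sigma^2I)^{-1}B_tC_y\ \preceq\ \sigma^{-2}C_yB_t^\top B_tC_y .
\]
The Gaussian conditioning formulas show that $M^{t+1}_y\sim\mathcal N(0,\Gamma_y)$ given $\F_t$. They also show that, given $\F_{t+1}$, the columns stay independent and $U^{t+1}_y\sim\mathcal N(0,C_y-\Gamma_y)$. So (P1) and (P2) hold at time $t+1$.

The exploration uses neither $T$ nor $(j,j')$. In particular, given $\F_{L-1}$, the pair $(j,j')$ is uniform among pairs of distinct admissible indices other than $i,i'$. It is also independent of the hidden layers.

\paragraph{Step 2: decay of the learned part.}
From $\|C_y\|\le1/d$ we get $\|\Gamma_y\|\le\lambda\phi_t/d$ and $\tr\Gamma_y\le\lambda\psi_t/d$. Also $\tr(D\Gamma_y)\le m\|\Gamma_y\|$. Summing over columns gives
\begin{equation}\label{eq:rec}
\E\phi_{t+1}\le\frac{N\lambda}{d}\,\E\psi_t,\qquad\E\psi_{t+1}\le\frac{N\lambda m}{d}\,\E\phi_t .
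\end{equation}
Initially $\phi_0=2$ and $\E\psi_0=\E(D_{ii}+D_{i'i'})\le4m/d$. Combining the two inequalities in \eqref{eq:rec} gives $\E\psi_{t+2}\le(N\lambda)^2(m/d^2)\,\E\psi_t$. Alternatively, we can combine the first one with $\psi_t\le\|D\|\phi_t$. We obtain
\begin{equation}\label{eq:psi}
\E\psi_{L-1}\le Cd\,(m/d^2)^q\quad\text{if }L=2q-1,\qquad
\E\psi_{L-1}\le Cd\,(\|D\|/d)^L\quad\text{for every }L.
\end{equation}

\paragraph{Step 3: rewriting the sketch.}
Write $U=U^{L-1}$. Expanding $V=M^0+U^0$ and $U^t=M^{t+1}+U^{t+1}$ in turn gives
\begin{equation}\label{eq:tele}
\A(VKV^\top)=\A(UKU^\top)+\sum_{t=0}^{L-1}\Big(\A(M^tKM^{t\top})+2\sum_{x,y}K_{xy}B(M^t_x)U^t_y\Big).
\end{equation}
The matrix $K$ only couples equal or adjacent layers. By (P1), when $t\le L-2$ the inner sum therefore involves only pairs $(x,y)$ that appear in \eqref{eq:reveal}.

Let $\zeta=2\sigma\sum K_{xy}Z^t_{xy}$, summed over all triples $(t,x,y)$ in \eqref{eq:reveal}. This is a centered isotropic Gaussian vector independent of $(\iota,V)$. Its coordinates have variance at most $4\sigma^2L\|K\|_\Fro^2\le\eta^2/(2d)$. The noise $\A(\eta W/\sqrt d)$ has law $\mathcal N(0,\eta^2I/d)$. We may thus realize it as $\zeta+\zeta'$, where $\zeta'\sim\mathcal N(0,\sigma'^2I)$ is independent of everything else and $\sigma'^2\ge\eta^2/(2d)$.

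Adding $\zeta$ to \eqref{eq:tele} turns the cross terms with $t\le L-2$ into $2\sum K_{xy}Y^t_{xy}$. The sketch is therefore
\[
\mathbf s=\mathbf f+\A(UKU^\top)+R+\zeta',\qquad R=2\sum_{x,y}K_{xy}B(M^{L-1}_x)U_y ,
\]
where $\mathbf f$ is $\F_{L-1}$-measurable and does not depend on $T$.

\paragraph{Step 4: symmetry.}
Replace $U$ by $U(I_{L+1}\otimes T^\top)$. This does not change $UKU^\top$, because $I_{L+1}\otimes T^\top$ is orthogonal and commutes with $K$. By (P2), it preserves the law of the hidden layers of $U$ given $\F_{L-1}$ and $\iota$. It turns the last layer into $(e_j\,|\,e_{j'})$. Hence the law of $(\iota,\mathbf s-R)$ does not depend on $T$.

\paragraph{Step 5: the remainder.}
Two Gaussian laws with covariance $\sigma'^2I$ whose means differ by $R$ are at total variation distance at most $|R|/(2\sigma')$. Conditioning on everything except $\zeta'$, the laws of $(\iota,\mathbf s)$ and $(\iota,\mathbf s-R)$ are thus at distance at most $\E|R|/(2\sigma')$.

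By (P2) and the uniformity of $(j,j')$,
\[
\E[UU^\top\mid\F_{L-1}]\preceq\Big(\frac{N-4}{d}+\frac{2}{d/2-2}\Big)I\preceq\frac{2N}{d}\,I .
\]
The Cauchy--Schwarz inequality then gives, for every $T$,
\[
\E|R|^2\le4\|K\|_\Fro^2\,\E\|B_{L-1}U\|_\Fro^2\le\frac{8N\|K\|_\Fro^2}{d}\,\E\psi_{L-1}.
\]
With Step 4 and the triangle inequality,
\[
\TV(\mathbb P_T,\mathbb P_{T'})^2\le16N\|K\|_\Fro^2\,\eta^{-2}\,\E\psi_{L-1}.
\]
Both claims follow from \eqref{eq:psi}. \qed

\subsection{Proof of Lemma~\ref{lem:iid}}\label{app:iid}

The matrix $D$ depends only on the span of the $\av_j\av_j^\top$, so we take $|\av_j|=1$. We use \cite[Theorem 5.62]{Ver} in the following form. If $z_1,\dots,z_m$ are independent unit vectors in $\R^{n_1}$, with $m\le n_1$ and $\E z_jz_j^\top=I/n_1$, then their Gram matrix $G$ satisfies
\[
\E\|G-I\|\le C\Big(\log m\cdot\E\max_j\sum_{l\ne j}\langle z_j,z_l\rangle^2\Big)^{1/2}.
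\]
Apply this to $z_j=(\av_j\av_j^\top-I/d)/\sqrt{1-1/d}$ in the space of traceless symmetric matrices. The isotropy condition holds because $\E(\av_j^\top M\av_j)^2=2\|M\|_\Fro^2/(d(d+2))$ on that space. We have
\[
\langle z_j,z_l\rangle=\frac{(\av_j^\top\av_l)^2-1/d}{1-1/d},
\]
so the spherical tail bound gives $\E\max_{j\ne l}\langle z_j,z_l\rangle^2\le C(\log d)^2/d^2$. Thus $\E\|G-I\|=o(1)$.

With probability $1-o(1)$, the Gram matrix $(1-1/d)G+\mathbf 1\mathbf 1^\top/d$ of the $\av_j\av_j^\top$ is therefore $\succeq I/2$. On this event $\sum_s\langle A_s,M\rangle^2\le2\sum_j(\av_j^\top M\av_j)^2$ for all $M\in S_d$. Summing over $M=(ue_l^\top+e_lu^\top)/2$, $l=1,\dots,d$, gives $u^\top Du\le2\sum_j(\av_j^\top u)^2$.

Finally write $\av_j=g_j/|g_j|$ with $g_j$ standard Gaussian. With probability $1-o(1)$, all $|g_j|^2\ge d/2$ and $\|\sum_jg_jg_j^\top\|\le9m$. Hence $\|D\|\le36m/d$. \qed

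\subsection{Lower bounds of Theorem~\ref{thm:main}, and Corollary~\ref{cor:graphs}}\label{app:main}

Suppose $\varepsilon<E_{L-1}(a,b)$. Choose $a',b'$ close enough to $a,b$ that $\theta>\varepsilon$. Then choose $\eta\le\eta_0$ with $\theta-C_1\eta>\varepsilon$. Draw $\Sigma$ from \eqref{eq:inst} with $H=1$ and $T=\chi I_2$, where $\chi$ is a uniform sign.

By Proposition~\ref{prop:structure}, with probability $1-o(1)$ we have $\Sigma\in\Sf_{a,b}$ and $\chi\Theta_{ij}>\varepsilon$. A scheme with accuracy $\varepsilon$ thus satisfies $\chi\widehat\Theta_{ij}>0$ with probability at least $3/4-o(1)$. Given the random choices of the scheme, this probability is at most $(1+\TV(\mathbb P_{I},\mathbb P_{-I}))/2$. Hence
\begin{equation}\label{eq:need}
\E_{\A}\TV(\mathbb P_I,\mathbb P_{-I})\ge1/2-o(1).
\end{equation}

For (i), take $L=2q-1$. Then \eqref{eq:tv1} and \eqref{eq:need} give $m\ge cd^{2-1/q}$. The same argument with $L=1$ covers (ii) for $q=1$.

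For (ii) with $q\ge2$, take $L=q$. We may assume $d\le m\le d^{2-1/q}$, adding unused measurements if needed. Lemma~\ref{lem:iid}, \eqref{eq:tv2} and \eqref{eq:need} give $d(m/d^2)^q\ge c$, as required.

For (iii), let $\Pi$ be the orthogonal projector onto $(\ker\A)^\perp$, and let $F_{ij}=e_ie_j^\top+e_je_i^\top$. Since $\sum_{i<j}\|\Pi F_{ij}\|_\Fro^2\le2m$, some pair satisfies $\|\Pi F_{ij}\|_\Fro\le\delta:=\sqrt{4m/(d(d-1))}$. The two matrices
\[
\Sigma_\pm=\frac{a+b}{2ab}\,I\pm\frac{b-a}{2ab}\cdot\frac{F_{ij}-\Pi F_{ij}}{1+\delta}
\]
lie in $\Sf_{a,b}$ and have the same sketch. They are within $C\delta$, in spectral norm, of $\frac{a+b}{2ab}I\pm\frac{b-a}{2ab}F_{ij}\in\Sf_{a,b}$, whose inverses have $(i,j)$ entry $\mp E_0$. So $\varepsilon\ge E_0-C\delta$, which forces $m\ge cd^2$. Storing $\Sigma$ gives the matching upper bound.

For Corollary~\ref{cor:graphs}, take $L=2q-1$ and $H=1$. Choose the parameters so that $\theta-C_1\eta\ge\theta_0$ and $C_1\eta\le\xi$. Apply Propositions~\ref{prop:structure} and~\ref{prop:tv} to the twists $I_2$ and $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. \qed

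\subsection{Proof of Theorem~\ref{thm:io}}\label{app:io}

For $\Sigma,\Sigma'\in\Sf_{a,b}$, the identity $\Theta-\Theta'=\Theta(\Sigma'-\Sigma)\Theta'$ gives
\begin{equation}\label{eq:bilip}
a^2\|\Sigma-\Sigma'\|_\Fro\le\|\Theta-\Theta'\|_\Fro\le b^2\|\Sigma-\Sigma'\|_\Fro .
\end{equation}

\paragraph{Part (i).}
Let $\omega=2(b/a)^2$. The precision matrices of $\Sf_{d,a,b}$ have a $1/(\omega d)$-net in Frobenius norm with $e^{O(d\log d)}$ elements \cite[Section 5.1]{VLGG}. Take $u,w$ as in \eqref{eq:lin}. For each $\Theta'$ in the net, $(u^\top(\Sigma-\Sigma')w)^2$ has mean $\|\Sigma-\Sigma'\|_\Fro^2$ and second moment at most nine times the squared mean.

With probability $3/4$, a median of means over $O(d\log d)$ pairs estimates all these means within a factor $1\pm\frac12$. Output the element with the smallest estimate. By \eqref{eq:bilip}, its error is at most $\sqrt3\,(b/a)^2(\tau(\Theta)+1/(\omega d))$, which implies \eqref{eq:io}.

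\paragraph{Part (ii), lower bound.}
Fix $a'=(2a+b)/3$ and $b'=(a+2b)/3$. For $q\ge1$, take
\[
L=2q-1,\qquad\eta=c_1\theta,\qquad H=\lfloor\eta^2d/N\rfloor .
\]
Here $c_1=c_1(a,b)$ is small enough that $\eta\le\eta_0$ and $C_1\eta\le\theta/10$. Draw $\Sigma$ from \eqref{eq:inst} with twists $\chi_hI_2$, for independent uniform signs $\chi_h$. Consider a $(1+\varepsilon)$-instance optimal scheme, $\varepsilon\le1$, of size $m\le c_qd^{2-1/q}$.

Condition on the random choices of the scheme and on all chains except the $h$-th. Proposition~\ref{prop:tv} applies. For small $c_q$, it bounds the total variation distance between the two values of $\chi_h$ by $1/10$. So the event $\chi_h\widehat\Theta_{i_hj_h}\le0$ has probability at least $0.45$. By Markov's inequality, with probability at least $5/16$ it occurs for at least $H/5$ chains. Since $5/16>1/4$, for large $d$ there is an outcome where this happens, \eqref{eq:io} holds, and (a)--(c) of Proposition~\ref{prop:structure} hold. Fix such an outcome.

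Call the edges $i_hj_h$ and $i'_hj'_h$ \emph{strong}. Let $\beta^2$ be the sum of the squares of all other off-diagonal entries of $\Theta$. Setting those entries to zero leaves a block diagonal matrix whose blocks are principal submatrices of $\Theta$. It has spectrum in $[a,b]$ and $2H\le d$ edges. Hence $\tau(\Theta)\le\beta\le b\sqrt d$.

By (b), the entries counted in $\beta^2$ that lie in $S\times S$ contribute at most $4H(\theta/10)^2$. By (c), any $2d$ of the others contribute at most $2C_1^2\log d$. The output has at most $2d$ nonzero off-diagonal entries. In addition, it errs by at least $0.9\,\theta$ on at least $H/5$ strong edges. For large $d$, therefore,
\[
\|\widehat\Theta-\Theta\|_\Fro^2\ge\beta^2-0.04H\theta^2-2C_1^2\log d+\tfrac25H(0.9\,\theta)^2\ge\beta^2+H\theta^2/4 .
\]
On the other hand, \eqref{eq:io} bounds the left side by $\beta^2+3\varepsilon b^2d+o(1)$. Since $N=4q$, it follows that $\varepsilon\ge c\,\theta^4/q$ with $c=c(a,b)$. By \eqref{eq:cheb}, this is at least $e^{-C_2q}$ with $C_2=C_2(a,b)$.

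Now let $q$ be the largest integer with $\varepsilon<e^{-C_2q}$. We reach a contradiction, so $m>c_qd^{2-1/q}\ge d^{2-2/q}$ for large $d$. Since $q\asymp\log(1/\varepsilon)$, this is the claimed bound.

\paragraph{Part (ii), upper bound.}
Let $\delta=\varepsilon/14$. Let $\pi$ be the optimal polynomial in \eqref{eq:cheb} for the smallest degree $p_0$ with $3bE_{p_0}\le\delta a^2$. Let $P$ be a primitive of $-\pi^2$. Its degree is at most $p=2p_0+1\le C(a,b)\log(1/\varepsilon)$.

The function $f(x)=1/x-P(x)$ satisfies $|f'|=|\pi^2-x^{-2}|\le3bE_{p_0}\le\delta a^2$ on $[1/b,1/a]$. If $\Sigma$ and $\Sigma'$ have orthonormal eigenpairs $(\mu_s,v_s)$ and $(\mu'_t,v'_t)$, then
\[
\|f(\Sigma)-f(\Sigma')\|_\Fro^2=\sum_{s,t}\big(f(\mu_s)-f(\mu'_t)\big)^2(v_s^\top v'_t)^2\le(\delta a^2)^2\|\Sigma-\Sigma'\|_\Fro^2 .
\]

The decoder works in rounds, each on its own block of measurements. A round starts from a matrix $\Theta'=\Sigma'^{-1}$ with spectrum in $[a,b]$ and error $e=\|\Theta'-\Theta\|_\Fro$. By the last display and \eqref{eq:bilip}, the matrix
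\[
\Xi=\Theta'+P(\Sigma)-P(\Sigma')
\]
satisfies $\|\Xi-\Theta\|_\Fro\le\delta e$.

Use \eqref{eq:lin} with this $\Sigma'$ and $r=\lceil C'd^{2-1/p}\rceil$. Then $\nu\le Ce^2/r$ and $e^2\le b^2d$. By Lemma~\ref{lem:product}, each entry of $\Xi$ has an unbiased estimate with variance at most
\[
C\,\frac{e^2}{r}\Big(\frac{d^2}{r}\Big)^{p-1}\le\frac{Ce^2}{C'^p\,d}.
\]
Take $C'$ large and use medians of $O(\log d)$ copies. With probability at least $1-1/d$, we obtain a symmetric $\widetilde\Xi$ with $\|\widetilde\Xi-\Xi\|_{\max}\le\delta e/\sqrt d$.

The round outputs the restriction $\widehat\Theta=\widetilde\Xi_\Omega$, where $\Omega$ consists of the diagonal and the $d$ off-diagonal pairs largest in absolute value. Let $\Omega_0$ be the support of a minimizer in the definition of $\tau(\Theta)$. Let $X$ equal $\widetilde\Xi$ on $\Omega\cup\Omega_0$ and $\Theta$ elsewhere. This union has at most $5d$ entries, so $\|X-\Theta\|_\Fro\le(1+\sqrt5)\delta e$. By the choice of $\Omega$,
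\[
\|X-\widehat\Theta\|_\Fro\le\|X-X_{\Omega_0}\|_\Fro\le\tau(\Theta)+\|X-\Theta\|_\Fro .
\]
Therefore
\[
\|\widehat\Theta-\Theta\|_\Fro\le\tau(\Theta)+7\delta e=\tau(\Theta)+\varepsilon e/2 .
\]

To start the next round, clip the eigenvalues of $\widehat\Theta$ to $[a,b]$. This is the Frobenius projection onto a convex set containing $\Theta$, so it does not increase the error. Start from $\Theta'=aI$. After $O(\log d)$ rounds, with probability $1-o(1)$, the last output has error at most
\[
\frac{\tau(\Theta)}{1-\varepsilon/2}+\frac1d\le(1+\varepsilon)\tau(\Theta)+\frac1d .
\]
All measurements are drawn in advance. Their number is $O(d^{2-1/p}\log^2d)$, which is at most $d^{2-1/(2p)}$ for large $d$. \qed

\end{document}
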